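# The Value of Clustering for Crowdsourcing with Distinct Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted majority vote (WMV) is the optimal way to aggregate crowdsourced labels in the Dawid-Skene model. When worker accuracy also depends on an unknown task type, Mandal, Kong, Katselis and Srikant propose to cluster the tasks and use separate weights for each cluster. We ask how much this, or any other method, can gain over the best single weight vector. We assume that all accuracies lie in $[1/2,1-\rho]$ and measure the gain by the ratio of error exponents. With two types, the largest possible gain is an absolute constant, which we characterize exactly and which lies between $1.92$ and $1.95$. With three types the gain is still bounded by an absolute constant, but with four it is not. With $K$ types the gain is at most $\log(4^K/\rho)$. This bound is tight within a factor of $8$ for all $K\ge4$ and all $\rho$, and it is asymptotically exact as $K\to\infty$ and $\rho\to0$.

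## 1 Introduction

A common way to label a dataset is to show each task to several workers and aggregate their responses. Under the usual statistical models, the probability of a wrong label decays exponentially in the number of workers. The ratio of the error exponents of two aggregation rules therefore tells us how many times more workers the weaker rule needs.

In the one-coin model of Dawid and Skene [4], each worker has a single accuracy, and the optimal rule is a weighted majority vote [13]. Mandal et al. [12] study an extension with easy and hard tasks, in which each worker has one accuracy per type. They compute the error exponent of *type-agnostic* WMV (TA-WMV), which uses one weight vector for all tasks. They observe that it can be far below the exponent available when the types are known, and this motivates their spectral clustering algorithm.

A clustering algorithm, however, is not given the types. It must infer the type of a task from the same responses that determine its label. In this paper, we ask: *how much better than the best TA-WMV can any algorithm be when the types are unknown?* We answer this for crowds in which no worker is worse than a random guess and no accuracy exceeds $1-\rho$. Our contributions are as follows.

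1. For two types, we determine the largest possible ratio between the optimal exponent and the best TA-WMV exponent. It is the value $\gamma$ of an explicit three-variable maximization, and $1.92<\gamma<1.95$. Thus, asymptotically, doubling the crowd and keeping one weight vector beats every algorithm run on the original crowd. No such bound holds against a rule that is told the types.
2. We show that a bound independent of $\rho$ exists exactly when there are at most three types.
3. For $K$ types, we show that the ratio is at most $\log(4^K/\rho)$. This guarantee is met by taking as weights the shortest vector in the convex hull of the reliability vectors.
4. We construct crowds that match the last bound within a factor of $8$ for every $K\geq 4$, and within a factor $1+o(1)$ when $K$ and $1/\rho$ are both large.

## 2 Background

### 2.1 Problem Setting

Logarithms are natural, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. There are $n$ workers and $d$ tasks. Task $j$ has an unknown label $y_j\in\{-1,+1\}$ and an unknown type $k_j\in[K]=\{1,\dots,K\}$. Type $k$ has a reliability vector $r_k$. The responses $X_{ij}\in\{-1,+1\}$ are independent, with
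$$\mathbb P(X_{ij}=y_j)=\frac{1+r_{k_ji}}2 .$$
The case $K=2$ is the hard-easy model of [12].

**Assumption 2.1.** For some $\rho\in(0,1/2)$, each $r_k$ is a nonzero vector in $[0,1-2\rho]^n$.

The upper limit is assumed in [12]. Nonnegativity is not, although it is standard in other task-specific models [9, 16]. Section 4 shows that it is needed. As in the analysis of TA-WMV in [12], the rules being compared may depend on $r_1,\dots,r_K$, but are not given the task types.

We use the functions
$$h(x)=\operatorname{artanh}x,\qquad \psi(x)=-\tfrac12\log(1-x^2)=\log\cosh h(x),$$
$$I(x)=xh(x)-\psi(x)=\sum_{m\ge1}\frac{x^{2m}}{2m(2m-1)},\qquad I(\pm1)=\log 2 .$$
The Kullback-Leibler divergence between $\pm1$ variables with means $u$ and $a$ is
$$D(u\|a)=I(u)-uh(a)+\psi(a).\tag{1}$$
For vector arguments, $D$ and $I$ denote averages over the $n$ coordinates. Similarly, $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. We write $P_v$ for the product law on $\{-1,+1\}^n$ with mean $v$.

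We need four elementary facts.

- **(F1)** $x^2/2\le I(x)\le x^2\log2$, and $I(x)=\sup_{\theta}\{x\theta-\log\cosh\theta\}$.
- **(F2)** $D(\cdot\|a)$ is convex and vanishes at $a$, and $D(u\|a)\ge(u-a)^2/2$.
- **(F3)** If $a\ge0$, then $D(q^+\|a)+I(q^-)\le D(q\|a)$. This follows from (1).
- **(F4)** For $t\in(0,1)$, the ratio $I(tx)/I(x)$ is nonincreasing in $x\in(0,1]$. Indeed, it is the mean of $t^{2m}$ under weights proportional to the terms of the series for $I(x)$. Its derivative in $\log x$ is the covariance of $t^{2m}$ and $2m$, which is nonpositive.

### 2.2 Related Work: Dawid-Skene Model

For $K=1$, the Nitzan-Paroush rule [13] is the WMV with weights $h(r_i)$. Gao et al. [5] show that the optimal error exponent is
$$\Phi(r)=\frac1n\sum_i\psi(r_i)=D(0\|r),$$
and they compare it with the exponent of unweighted majority vote. Li and Yu [11] bound the error of a general WMV by Hoeffding's inequality, which leads to weights linear in the reliabilities. We use that idea in Section 6.

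### 2.3 Related Work: Task-Specific Reliability Models

The closest work is [12]. For the rule $\hat y_j=\operatorname{sgn}(\sum_iw_iX_{ij})$ on tasks of type $k$, it obtains the exponent
$$\varphi_n(w,r_k)=-\inf_{t\ge0}\frac1n\sum_i\log\Big(e^{tw_i}\frac{1-r_{ki}}2+e^{-tw_i}\frac{1+r_{ki}}2\Big).$$
It separates $\max_w\min_k\varphi_n(w,r_k)$ from the known-type exponent using an example with $r_2=-r_1$. In that example no algorithm can recover the labels without being told the types, so the value of clustering is left open.

Gao and Zhou [6] give a two-type example in which majority vote outperforms the Dawid-Skene estimator. Shah and Lee [15], Kim and Chung [8] and Kim et al. [9] study specialization models. When each worker is informative on exactly one of $K$ types, their bounds show a saving of order $K$ over majority vote. A gain linear in $K$ was therefore known to be possible. We are not aware of earlier work that determines the largest gain over all crowds, or that bounds it independently of $\rho$.

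Outside crowdsourcing, Goldenshluger et al. [7] show that affine tests are nearly optimal for convex hypotheses in several observation models. For unions of hypotheses, as here, they combine pairwise tests nonlinearly. Bshouty and Long [2] show that linear classifiers are nearly optimal, up to lower-order terms, in a different hidden-variable model.

## 3 Main Results

### 3.1 Error Exponents with Unknown Task Types

The Chernoff information per worker between $P_a$ and $P_{-b}$ is
$$C(a,b)=\min_{u\in[-1,1]^n}\max\{D(u\|a),\,D(-u\|b)\}.\tag{2}$$
It is symmetric in $a$ and $b$, and (1) gives $C(a,a)=\Phi(a)$. Define
$$E^{\rm opt}=\min_{k,l\in[K]}C(r_k,r_l),\qquad E^{\rm WMV}=\sup_{w\in\mathbb R^n}\min_{k\in[K]}\varphi_n(w,r_k).$$

The risk of an algorithm is the maximum of $\frac1d\sum_j\mathbb P(\hat y_j\ne y_j)$ over all labels and type assignments. Let $P^{\rm opt}$ be the infimum of the risk over all algorithms that see the whole matrix $X$. These include every method that clusters first. Let $P^{\rm WMV}$ be the infimum over TA-WMV rules, with ties broken at random.

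**Proposition 3.1.** *For fixed $K$ and $\rho$, uniformly in $d$ and in the reliability vectors,*
$$\log P^{\rm opt}=-nE^{\rm opt}+O(n^{2/3}),\qquad \log P^{\rm WMV}=-nE^{\rm WMV}+O(n^{2/3}).$$

The first statement is an instance of the classical theory of testing finitely many hypotheses [3, 10]. The second, for weights bounded above and away from zero, is essentially Propositions 3.1 and 3.2 of [12]. Appendix A gives a proof that covers all weights.

The quantity we study is the largest possible gain,
$$\Gamma(K,\rho)=\sup\frac{E^{\rm opt}}{E^{\rm WMV}},$$
where the supremum is over all $n$ and all reliability vectors satisfying Assumption 2.1. It is nonincreasing in $\rho$. It is nondecreasing in $K$, because repeating a type changes neither exponent.

The next lemma, also proved in Appendix A, removes the weights from the problem.

**Lemma 3.2.**
$$E^{\rm WMV}=\min\Big\{\max_kD(q_k\|r_k)\;:\;q_1,\dots,q_K\in[-1,1]^n,\ \ 0\in\operatorname{conv}\{q_1,\dots,q_K\}\Big\}.$$

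One can view $q_k$ as an atypical behavior of the crowd on type $k$, with cost $D(q_k\|r_k)$. By (2), defeating the optimal rule requires two behaviors that are exact opposites. Defeating every TA-WMV only requires that some convex combination of behaviors cancel.

### 3.2 Two Task Types

For $t,x,b\in(0,1)$, define
$$R(t,x,b)=\frac{\psi(b)}{\max\big\{I(x),\ D(tx\|b)+\psi(b)I(t)/\log2\big\}},\qquad \gamma=\sup_{t,x,b}R(t,x,b).$$
We show that $\gamma$ is the largest gain in the hard-easy model. The argument has four steps.

1. By Lemma 3.2, the best TA-WMV is defeated by two behaviors $q$ and $-tq$, with $t\in[0,1]$.
2. From $q$ we obtain two upper bounds on $E^{\rm opt}$. One confuses the labels within a type, and the other confuses both the label and the type.
3. We bound a weighted average of these two bounds one worker at a time (Lemma 3.3).
4. We optimize the weights in this average (Lemma 3.4) and construct a crowd that matches the result.

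Fix $t\in(0,1)$. Put $c=I(t)/\log 2\le t^2$ and $\kappa_0=1/(1-t+c)\ge1$. For $\kappa\in[\kappa_0,1/c]$, let
$$\mu=1-\kappa c\ge0,\qquad \beta=\frac{\kappa t}{\kappa-\mu}\in[t,1],$$
$$H_\kappa(x)=(\kappa-\mu)I(\beta x)-\kappa I(tx),\qquad F(\kappa,x)=\kappa+\frac{H_\kappa(x)}{I(x)}.$$

**Lemma 3.3.** *We have $H_\kappa\ge0$ on $[0,1]$. For all $q\in[-1,1]$ and $b\in[0,1)$,*
$$\mu\,\psi(b)+(1-\mu)\,D(\min\{-q,b\}\,\|\,b)\le\kappa D(-tq\|b)+H_\kappa(q^-).$$

**Lemma 3.4.** *For every $t\in(0,1)$,*
$$\min_{\kappa\in[\kappa_0,1/c]}\ \sup_{0<x\le1}F(\kappa,x)\le\min\Big\{\gamma,\ \frac{\log(5/2)}{\log(8/5)}\Big\}.$$

These lemmas lead to our first main result. The proofs are in Section 5.

**Theorem 3.5 (Two Types).** *We have $\sup_\rho\Gamma(2,\rho)=\gamma$, and*
$$1.92<\gamma\le\frac{\log(5/2)}{\log(8/5)}<1.95 .$$

### 3.3 Three or More Task Types

With three types, the gain remains bounded however accurate the workers are. The proof is in Appendix B.

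**Theorem 3.6 (Three Types).** $\ 7.5<\sup_\rho\Gamma(3,\rho)\le39$.

For general $K$, we bound the Chernoff information in terms of inner products.

**Lemma 3.7.** *For $a,b\in[0,1-2\rho]^n$,*
$$C(a,b)\le\max\{\|a\|^2,\|b\|^2\}\log2+\tfrac12\langle a,b\rangle\log(1/\rho).$$

A large $E^{\rm opt}$ therefore forces every pair of reliability vectors either to contain a long vector or to overlap. Both alternatives keep their convex hull away from the origin. Let $w^\circ$ be the point of smallest norm in $\operatorname{conv}\{r_1,\dots,r_K\}$, which is the usual maximum-margin direction [1].

**Theorem 3.8 (Any Number of Types).**

*(a) Under Assumption 2.1,*
$$\min_k\varphi_n(w^\circ,r_k)\ge\frac{E^{\rm opt}}{\log(4^K/\rho)}.$$
*In particular, $\Gamma(K,\rho)\le\log(4^K/\rho)$.*

*(b) For all $K\ge4$ and $\rho\in(0,1/2)$, we have $\Gamma(K,\rho)\ge\frac18\log(4^K/\rho)$.*

*(c) If $K\to\infty$ and $\rho\to0$, at any relative rate, then $\Gamma(K,\rho)=(1+o(1))\log(4^K/\rho)$.*

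The proofs are in Section 6. Together, the three theorems show that $\sup_\rho\Gamma(K,\rho)$ is finite if and only if $K\le3$.

## 4 Discussion

The crowds that approach the bounds in Theorems 3.5 and 3.8(c) contain nearly perfect workers. At the other extreme, where all workers are barely better than random, the largest gain can be found exactly for every $K$.

**Theorem 4.1 (Weak Workers).**
$$\lim_{\rho\uparrow1/2}\Gamma(K,\rho)=\max\Big\{\frac K2,\ \frac{K+2}3\Big\}.$$

For two types the limit is $4/3$. The proof, in Appendix C, replaces divergences by squared distances and solves the resulting problem about Gram matrices.

Three remarks clarify the scope of the results.

**Known types.** Take two workers with $r_1=(r,0)$ and $r_2=(0,r)$. The known-type exponent is $\psi(r)/2$, which diverges as $r\to1$. On the other hand, $u=(r,-r)$ in (2) gives $E^{\rm opt}\le\frac12\log2$. The same holds for any number of copies of this pair. So being told the types can be worth an unbounded factor, while inferring them is worth less than $1.95$. This is consistent with perfect clustering holding with high probability, because the rare clustering failures can dominate the labeling error.

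**Uniformly harder tasks.** Suppose $r_1\le r_k$ coordinatewise for every $k$. For nonnegative weights, $\varphi_n(w,\cdot)$ is nondecreasing in each coordinate. The Nitzan-Paroush weights of type $1$ then give $E^{\rm WMV}=E^{\rm opt}=\Phi(r_1)$. This covers nonnegative collinear reliability vectors, which are excluded from the perfect clustering theorem of [12]. For them, clustering cannot improve the overall exponent, although it may still help on the easier tasks.

**Adversarial workers.** Proposition 3.1 and Lemma 3.2 do not use nonnegativity. If $r_1=(1/2,-1/2)$ and $r_2=-r_1/2$, then choosing $q_k=r_k$ gives $E^{\rm WMV}=0$, whereas $E^{\rm opt}>0$. Adding a small constant to all entries shows that the gain remains unbounded if we require only that the average reliabilities be positive.

## 5 Proof of Theorem 3.5: Two Types

### 5.1 Proof of Lemma 3.3

Recall that $1-\mu=\kappa c$. Suppose first that $q\ge0$. By (1), the claim reads
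$$\psi(b)+\kappa cI(q)+\kappa cq\,h(b)\le\kappa\psi(b)+\kappa I(tq)+\kappa tq\,h(b).$$
This holds term by term, since $\kappa\ge1$, $cI(q)\le I(tq)$ by (F4), and $c\le t$.

Now let $q=-x<0$, and put
$$g(b)=\mu\psi(b)+\kappa cD(\min\{x,b\}\|b)-\kappa D(tx\|b).$$
We must show that $g(b)\le H_\kappa(x)$. For $b\ge x$, the derivative of $g$ with respect to $h(b)$ is
$$\mu b+\kappa c(b-x)-\kappa(b-tx)=(1-\kappa)b+\kappa(t-c)x\le x(1-\kappa/\kappa_0)\le0 .$$
It therefore suffices to consider $b\le x$. There, by (1) and (F1),
$$g(b)=\mu\psi(b)-\kappa D(tx\|b)=(\kappa-\mu)\big[\beta x\,h(b)-\psi(b)\big]-\kappa I(tx)\le H_\kappa(x).\tag{3}$$
When $x<1$, equality holds at $b=\beta x$. Taking $b=tx$ in (3) gives $H_\kappa(x)\ge0$. ∎

### 5.2 Proof of Lemma 3.4

**The explicit bound.** At $\kappa=\kappa_0$ we have $\beta=1$ and $\kappa-\mu=\kappa_0t$. Hence
$$F(\kappa_0,x)=\frac{1+t-I(tx)/I(x)}{1-t+c}.\tag{4}$$
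By (F4), this is nondecreasing in $x$ and at most $\frac{1+(t-c)}{1-(t-c)}$. By (F1),
$$(t-c)\log2=t\log2-I(t)\le\log\cosh(\log2)=\log(5/4).$$
Thus $F(\kappa_0,x)\le\log(5/2)/\log(8/5)$.

**Exchanging the minimum and the supremum.** By continuity, we may restrict $x$ to $(0,1)$. We use Sion's theorem [17]: for a continuous function that is quasiconvex in a variable ranging over a compact convex set, and quasiconcave in a variable ranging over a convex set, $\min\sup=\sup\min$.

By (3), $H_\kappa(x)$ is a maximum over $b\in[0,x]$ of affine functions of $\kappa$. So $F$ is convex in $\kappa$.

To prove quasiconcavity in $x$, write, for any real $\tau$,
$$H_\kappa(x)-\tau I(x)=\sum_{m\ge1}\frac{(s_m-\tau)\,x^{2m}}{2m(2m-1)},\qquad s_m=(\kappa-\mu)\beta^{2m}-\kappa t^{2m}.\tag{5}$$
Since $t\le\beta$, the quantity
$$\frac{s_{m+1}-s_m}{\beta^{2m}}=\kappa(1-t^2)(t/\beta)^{2m}-(\kappa-\mu)(1-\beta^2)$$
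is nonincreasing in $m$. The sequence $(s_m)$ is therefore unimodal. So the coefficients in (5) change sign at most twice, and if they change sign twice, the first nonzero one is negative.

If $F(\kappa,\cdot)$ were not quasiconcave, then for some $\tau$ the series (5) would have signs $+,-,+$ at points $x_1<x_2<x_3$ of $(0,1)$. Descartes' rule for power series [14, Part V] says that the number of zeros in $(0,1)$ is at most the number of sign changes of the coefficients. There would thus be two sign changes, and the series would be negative near $0$. This gives a third zero, in $(0,x_1)$, which is a contradiction.

**The bound by $\gamma$.** It now suffices to find, for each $x\in(0,1)$, some $\kappa$ with $F(\kappa,x)\le\gamma$. Define the continuous function
$$\Delta(\kappa,x)=I(x)-D(tx\|\beta x)-c\,\psi(\beta x).$$
The equality case of (3) gives
$$F(\kappa,x)\,I(x)=\psi(\beta x)+\kappa\,\Delta(\kappa,x).$$
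By continuity in $\kappa$, one of the following cases occurs.

1. $\Delta(\kappa,x)=0$ for some $\kappa$. Then $F(\kappa,x)=R(t,x,\beta x)\le\gamma$.
2. $\Delta(1/c,x)<0$. At $\kappa=1/c$ we have $\mu=0$, $\beta=t$ and $H_\kappa=0$. So $F(1/c,x)=1/c=R(t,x,tx)\le\gamma$.
3. $\Delta(\kappa_0,x)>0$. We have $\Delta(\kappa_0,x')\le\log2-c\psi(x')\to-\infty$ as $x'\to1$, so $\Delta(\kappa_0,x')=0$ for some $x'\in(x,1)$. The monotonicity of (4) and case 1 give $F(\kappa_0,x)\le F(\kappa_0,x')\le\gamma$. ∎

### 5.3 The Upper Bound

We first check the numerical lower bound on $\gamma$. At $t=0.6$ and $b=0.9645$,
$$\psi(b)>1.3314,\qquad D(t\|b)<0.3203,\qquad \psi(b)I(t)/\log2<0.3703 .$$
The last two numbers sum to less than $\log2$. Letting $x\to1$ gives $\gamma\ge\psi(b)/\log2>1.92$.

Write $L=E^{\rm WMV}$. By Lemma 3.2, after possibly exchanging the two types, there are $q\in[-1,1]^n$ and $t\in[0,1]$ with
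$$D(q\|r_1)\le L,\qquad D(-tq\|r_2)\le L .$$
We may assume $E^{\rm opt}>L$. This excludes $t=0$, which gives $\Phi(r_2)\le L$, and $t=1$, which gives $C(r_1,r_2)\le L$.

Let $u_i=\max\{q_i,-r_{2i}\}$. Whenever $u_i\ne q_i$, we have $q_i<u_i\le0\le r_{1i}$. So (F2) gives $D(u\|r_1)\le L<E^{\rm opt}$, and (2) then forces $E^{\rm opt}\le D(-u\|r_2)$. We also have $E^{\rm opt}\le\Phi(r_2)$.

Average these two bounds, and apply Lemma 3.3 to each worker:
$$E^{\rm opt}\le\mu\Phi(r_2)+(1-\mu)D(-u\|r_2)\le\kappa L+\frac1n\sum_iH_\kappa(q_i^-)\le L\sup_{0<x\le1}F(\kappa,x).$$
The last step uses $H_\kappa\ge0$ and $I(q^-)\le L$, which follows from (F3). By Lemma 3.4,
$$\Gamma(2,\rho)\le\min\Big\{\gamma,\ \frac{\log(5/2)}{\log(8/5)}\Big\}.$$

### 5.4 The Lower Bound

For scalars $a,b$ and $\theta\in[0,1]$, let
$$J_\theta(a,b)=\min_u\{\theta D(u\|a)+(1-\theta)D(-u\|b)\}=-\log\sum_{z=\pm1}\Big(\frac{1+az}2\Big)^{\theta}\Big(\frac{1-bz}2\Big)^{1-\theta}.$$
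The minimax theorem applied to (2) gives
$$nC(r_k,r_l)=\max_{\theta\in[0,1]}\sum_iJ_\theta(r_{ki},r_{li}).\tag{6}$$

For $r\in(0,1)$, put $\chi(r)=\max_\theta J_\theta(r,0)>0$. The choices $u=0$ and $u=r$ show that $\chi(r)\le\min\{\psi(r),\log2\}$. For fixed $\theta>0$, we have $J_\theta(r,0)\to(1-\theta)\log2$ as $r\to1$. Hence $\chi(r)\to\log 2$.

Since $J_\theta\ge0$ and $J_{1/2}(r,r)=\psi(r)$, equation (6) gives two counting rules.

- **(C1)** If $m$ workers have reliability $r$ on both types $k$ and $l$, where $k=l$ is allowed, then $nC(r_k,r_l)\ge m\psi(r)\ge m\chi(r)$.
- **(C2)** If $m$ workers have reliability $r$ on type $k$ and $0$ on type $l$, then $nC(r_k,r_l)\ge m\chi(r)$.

Now fix $t,x,b,r\in(0,1)$. Take $N$ workers with $(r_{1i},r_{2i})=(0,b)$ and $m=\lceil N\psi(b)/\chi(r)\rceil$ workers with $(r_{1i},r_{2i})=(r,0)$. By (C1) and (C2), $nE^{\rm opt}\ge N\psi(b)$.

Let $q_1$ equal $-x$ on the first group and $r$ on the second, and let $q_2=-tq_1$. Lemma 3.2 gives
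$$nE^{\rm WMV}\le\max\{NI(x),\ ND(tx\|b)+mI(tr)\}.$$
Letting $N\to\infty$ and then $r\to1$ shows that $\sup_\rho\Gamma(2,\rho)\ge R(t,x,b)$. Thus $\sup_\rho\Gamma(2,\rho)\ge\gamma$. Together with Section 5.3, this proves Theorem 3.5. ∎

## 6 Proof of Theorem 3.8: Any Number of Types

Throughout this section, $\Lambda=\log(1/\rho)$.

### 6.1 Proof of Lemma 3.7

Let $a,b\in[0,1-2\rho]$ be scalars. In the series for $I(a-b)$, expand the first term exactly and use $(a-b)^{2m}\le a^{2m}+b^{2m}$ in the others. This gives
$$I(a-b)\le I(a)+I(b)-ab .$$
Also, since $1-a^2\ge4\rho(1-\rho)\ge\rho$,
$$h(a)-a=a\sum_{m\ge1}\frac{a^{2m}}{2m+1}\le a\,\psi(a)\le\frac{a\Lambda}2 .$$
Therefore
$$D(a-b\|a)=I(a-b)-I(a)+b\,h(a)\le I(b)+b\,(h(a)-a)\le b^2\log2+\frac\Lambda2ab .$$
The same inequality holds with $a$ and $b$ exchanged. For vectors, take $u=a-b$ in (2) and average over the workers. ∎

### 6.2 Proof of Part (a)

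Let $E=E^{\rm opt}>0$ and $G_{kl}=\langle r_k,r_l\rangle/E\ge0$. Put $x_k=\min\{1,G_{kk}\log2\}$. For all $k$ and $l$,
$$G_{kl}\ge\frac2\Lambda\big(1-\max\{x_k,x_l\}\big)\ge\frac2\Lambda(1-x_k)(1-x_l).$$
The first inequality is trivial if the maximum equals $1$, and otherwise follows from Lemma 3.7.

On the diagonal, we have both $G_{kk}\ge x_k/\log2$ and $G_{kk}\ge\frac2\Lambda(1-x_k)$. Averaging them with weights $x_k$ and $1-x_k$ gives
$$G_{kk}\ge\frac{x_k^2}{\log2}+\frac2\Lambda(1-x_k)^2 .$$

Write $w^\circ=\sum_k\lambda_kr_k$ for a probability vector $\lambda$, and let $p=\sum_k\lambda_kx_k$. Then
$$\frac{\|w^\circ\|^2}{2E}\ge\frac{\sum_k\lambda_k^2x_k^2}{\log4}+\frac{(1-p)^2}\Lambda\ge\frac{p^2}{K\log4}+\frac{(1-p)^2}\Lambda\ge\frac1{K\log4+\Lambda},$$
where the last two steps use the Cauchy-Schwarz inequality.

Finally, the minimality of $w^\circ$ gives $\langle w^\circ,r_k\rangle\ge\|w^\circ\|^2$ for every $k$. By Hoeffding's lemma,
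$$\varphi_n(w^\circ,r_k)\ge\langle w^\circ,r_k\rangle-\tfrac12\|w^\circ\|^2\ge\tfrac12\|w^\circ\|^2 .\tag{7}$$
The last two displays prove (a). ∎

### 6.3 Proof of Part (b)

Let $r=1-2\rho$. For $S\subset[K]$, an *$S$-expert* is a worker with reliability $r$ on the types in $S$ and $0$ on the others.

For $K=4$, take one $S$-expert for each of the six pairs $S$. Any two types share an expert, so (C1) gives
$$nE^{\rm opt}\ge\psi(r)\ge\tfrac12(\Lambda-\log4).$$
For an $S$-expert $i$, set $q_{ki}=r$ if $k\in S$ and $q_{ki}=-r$ otherwise. Each worker is an expert on exactly half of the types, so $\sum_kq_k=0$. By Lemma 3.2,
$$nE^{\rm WMV}\le3I(r)\le3\log2 .$$

Write $\Gamma=\Gamma(K,\rho)$ for $K\ge4$. By monotonicity in $K$, we obtain $\Lambda-\log4\le3\Gamma\log4$. Theorem 4.1 and monotonicity in $\rho$ give $\Gamma\ge K/2\ge2$. Consequently,
$$\log(4^K/\rho)=K\log4+\log4+(\Lambda-\log4)\le\big(2+\tfrac12+3\big)\Gamma\log4<8\Gamma .\qquad∎$$

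### 6.4 Proof of Part (c)

We combine two kinds of types so that their gains add. Let $K_2=\lceil\sqrt K\rceil$, $K_1=K-K_2$ and $s=\lceil K^{1/4}\rceil$. Call $K_1$ of the types *private* and the rest *shared*. Write $\chi=\chi(r)$ and $\psi=\psi(r)$, with $r=1-2\rho$. For a large $N$, the crowd consists of:

- $\lceil N/\chi\rceil$ $\{k\}$-experts for each private type $k$;
- $\big\lceil N/\big(\psi\binom{K_2-2}{s-2}\big)\big\rceil$ $S$-experts for each set $S$ of $s$ shared types.

By (C1) and (C2), $nE^{\rm opt}\ge N$. As $N\to\infty$, the two groups have sizes asymptotic to
$$\frac{NK_1}\chi\qquad\text{and}\qquad\frac N\psi\cdot\frac{K_2(K_2-1)}{s(s-1)} .$$

For $p\in[0,1]$, let $\lambda_k=p/K_1$ on private types and $\lambda_k=(1-p)/K_2$ on shared types. For an $S$-expert $i$, let $\sigma=\sum_{k\in S}\lambda_k$, and set
$$q_{ki}=r\quad(k\in S),\qquad q_{ki}=-\frac{r\sigma}{1-\sigma}\quad(k\notin S).$$
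Here $\sigma\le\max\{1/K_1,s/K_2\}\to0$, so $q_k\in[-1,1]^n$ for large $K$. By construction, $\sum_k\lambda_kq_k=0$.

Each worker contributes at most $I(\sigma/(1-\sigma))=(1+o(1))\sigma^2/2$ to each $nD(q_k\|r_k)$. Taking $N$ large enough in terms of $K$ and $\rho$, and using $s\to\infty$, Lemma 3.2 gives
$$\frac{nE^{\rm WMV}}N\le(1+o(1))\Big[\frac{p^2}{2\chi K_1}+\frac{(1-p)^2}{2\psi}\Big].$$
The best choice of $p$ makes the bracket equal to $1/(2\chi K_1+2\psi)$. Since $2\chi\to\log4$, $K_1/K\to1$ and $2\psi/\Lambda\to1$, we obtain $\Gamma(K,\rho)\ge(1-o(1))(K\log4+\Lambda)$. Part (a) gives the matching upper bound. ∎

## 7 Conclusion

We compared the best type-agnostic weighted majority vote with the best of all algorithms when task types are unknown and no worker is adversarial. The gain in error exponent is less than two in the hard-easy model, bounded for three types, and of worst-case order $\log(4^K/\rho)$ from four types on. The exact constant for three types remains open. Our comparison lets both rules depend on the reliabilities, and it does not address the cost of estimating them.

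## Appendix A. Proofs of Lemma 3.2 and Proposition 3.1: Error Exponents

### A.1 Proof of Lemma 3.2

For a $\pm1$ variable $X$ with mean $a$, equation (1) and the conjugacy in (F1) give
$$-\log\mathbb Ee^{-vX}=\min_u\{D(u\|a)+uv\}.$$
By the minimax theorem,
$$\varphi_n(w,r_k)=\sup_{t\ge0}\min_q\{D(q\|r_k)+t\langle w,q\rangle\}=\min\{D(q\|r_k):\langle w,q\rangle\le0\}.\tag{8}$$

Let $M$ be the minimum in the lemma. By compactness, it is attained at some $q_1,\dots,q_K$. For any $w$, some $k$ has $\langle w,q_k\rangle\le0$. Thus (8) gives $E^{\rm WMV}\le M$.

The converse is trivial if $M=0$, so let $0\le M'<M$. The sets $B_k=\{q:D(q\|r_k)\le M'\}$ are nonempty, compact and convex. Every point in the convex hull of their union has the form $\sum_k\lambda_kv_k$ with $v_k\in B_k$, so this compact hull does not contain $0$. Hence some $w$ satisfies $\langle w,q\rangle>0$ on every $B_k$. By (8), $\min_k\varphi_n(w,r_k)\ge M'$. ∎

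### A.2 Proof of Proposition 3.1

**Upper bounds.** The Chernoff bound gives $P^{\rm WMV}\le e^{-nE^{\rm WMV}}$.

For $P^{\rm opt}$, label a column $z$ by the $y$ that maximizes $\max_lP_{yr_l}(z)$. By symmetry, consider a task of type $k$ with label $+1$. An error requires $P_{-r_l}(z)\ge P_{r_k}(z)$ for some $l$. For each $\theta\in[0,1]$, this event has probability at most $\sum_zP_{r_k}(z)^\theta P_{-r_l}(z)^{1-\theta}$. By (6), $P^{\rm opt}\le Ke^{-nE^{\rm opt}}$.

**Change of measure.** Suppose $|a_i|\le1-2\rho$ for all $i$. Under $P_q$, the variable $\log(P_q/P_a)$ has mean $nD(q\|a)$ and variance at most $Bn$, where $B$ depends only on $\rho$. If an event $A$ has $P_q(A)\ge p$, then Chebyshev's inequality gives
$$P_a(A)\ge\frac p2\exp\Big(-nD(q\|a)-\sqrt{2Bn/p}\Big).\tag{9}$$

**Lower bound for all algorithms.** Choose $k,l,u$ attaining $E^{\rm opt}$. Independently give each task the label and type $(+1,k)$ or $(-1,l)$, with equal probability. The columns are independent, so a Bayes rule for $y_j$ depends only on column $j$. One of its two decision regions has $P_u$-probability at least $1/2$. Apply (9) to this region, with whichever of $a=r_k$ and $a=-r_l$ makes the decision wrong. This gives $\log P^{\rm opt}\ge-nE^{\rm opt}-O(\sqrt n)$.

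**Lower bound for TA-WMV.** The choice $w=0$ has risk $1/2$, so fix $w\ne0$. Take minimizers $q_1,\dots,q_K$ in Lemma 3.2 and a type $k$ with $\langle w,q_k\rangle\le0$. Let $\delta=n^{-1/3}$ and $q=(1-\delta)q_k$. By convexity,
$$D(q\|r_k)\le E^{\rm WMV}+\delta\,\Phi(r_k).$$

Under $P_q$, put $Z=\sum_iw_i(X_i-q_i)$, where $q_i$ is the $i$th coordinate of $q$. Each $X_i$ has variance at least $\delta$ and differs from its mean by at most $2$. So $\mathbb EZ^4\le(7/\delta)(\mathbb EZ^2)^2$. Since $\mathbb EZ=0$, the Hölder and Cauchy-Schwarz inequalities give
$$\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4(\mathbb EZ^-)^2\le4\,\mathbb EZ^2\;P_q(Z<0).$$
Hence $P_q(Z<0)\ge\delta/28$. On this event the vote is negative. Applying (9) with $a=r_k$ gives $\log P^{\rm WMV}\ge-nE^{\rm WMV}-O(n^{2/3})$. ∎

## Appendix B. Proof of Theorem 3.6: Three Types

**Upper bound.** Let $L=E^{\rm WMV}$. Take minimizers $q_k$ in Lemma 3.2 and a probability vector $\lambda$ with $\sum_k\lambda_kq_k=0$. Order the types so that $\lambda_1\ge\lambda_2\ge\lambda_3$. By (F1) and (F3),
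$$D(q_k^+\|r_k)\le L,\qquad\tfrac12\|q_k^-\|^2\le I(q_k^-)\le L.\tag{10}$$

*Case 1: $\lambda_1\ge0.52$.* If $\lambda_1=1$, then $q_1=0$ and $E^{\rm opt}\le\Phi(r_1)\le L$. Otherwise, put
$$t=\frac{1-\lambda_1}{\lambda_1},\qquad v=\frac{\lambda_2q_2^-+\lambda_3q_3^-}{1-\lambda_1}.$$
Then $q_1\le tv$ coordinatewise, and $I(v)\le L$ by convexity. By (1) and (F1),
$$D(q_{1i}\|r_{1i})\ge\psi(r_{1i})-tv_i\,h(r_{1i})\ge(1-t)\psi(r_{1i})-tI(v_i).$$
Averaging over the workers gives
$$E^{\rm opt}\le\Phi(r_1)\le\frac{1+t}{1-t}L=\frac L{2\lambda_1-1}\le25L .$$

*Case 2: $\lambda_1<0.52$.* Then $\lambda_2>0.24$. Put $x=q_1^+$ and $z=q_2^+$. For each worker,
$$\lambda_2(x_i+z_i)\le\sum_k\lambda_kq_{ki}^+=\sum_k\lambda_kq_{ki}^-.\tag{11}$$
If $x_i$ and $z_i$ are both positive, the right side is at most $\lambda_3\le\lambda_2$. Thus $x_i+z_i\le1$ for every $i$. This is the step that fails with four types.

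By (1),
$$D(x-z\|r_1)+D(x+z\|r_1)=2D(x\|r_1)+I(x-z)+I(x+z)-2I(x).$$
Using (10), we obtain
$$D(x-z\|r_1)\le2L+2I(x+z)\le2L+\|x+z\|^2\log4 .$$
The same argument gives the same bound on $D(z-x\|r_2)$.

Whenever $x_i+z_i>0$, the types with $q_{ki}<0$ have total weight at most $1-\lambda_2$. The Cauchy-Schwarz inequality in (11), followed by (10), gives
$$\|x+z\|^2\le\frac{1-\lambda_2}{\lambda_2^2}\sum_k\lambda_k\|q_k^-\|^2\le\frac{2\cdot0.76}{0.24^2}L<26.4L .$$
Taking $u=x-z$ in (2) yields $E^{\rm opt}\le(2+26.4\log4)L<39L$.

**Lower bound.** Fix $r\in(0,1)$ and an integer $m\ge1$, and choose $b\in(0,1)$ with $\psi(b)=m\chi(r)$. Use the following crowd and behaviors.

| Number of workers | $(r_{1i},r_{2i},r_{3i})$ | $(q_{1i},q_{2i},q_{3i})$ |
|---|---|---|
| $1$ | $(b,0,0)$ | $(b,\,-b,\,-b)$ |
| $m$ | $(0,r,0)$ | $(-0.3r,\ r,\ -0.4r)$ |
| $m$ | $(0,0,r)$ | $(-0.3r,\ -0.4r,\ r)$ |

By (C1) and (C2), $nE^{\rm opt}\ge m\chi(r)$. Since $2q_1+q_2+q_3=0$, Lemma 3.2 gives
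$$nE^{\rm WMV}\le\max\{2mI(0.3),\ mI(0.4)+\log2\}.$$
Here $I(0.4)<2I(0.3)<0.092$. Letting $m\to\infty$ and then $r\to1$ gives $\sup_\rho\Gamma(3,\rho)\ge(\log2)/0.092>7.5$. ∎

## Appendix C. Proof of Theorem 4.1: Weak Workers

For $K=1$ both sides equal $1$, so let $K\ge2$.

**Reduction to squared distances.** Let $\epsilon=1-2\rho$. Since $I''(x)=1/(1-x^2)$, for $|u|,|a|\le\epsilon$ we have
$$\frac{(u-a)^2}2\le D(u\|a)\le\frac{(u-a)^2}{2(1-\epsilon^2)}.$$
The triangle inequality and (7) give
$$C(r_k,r_l)\ge\tfrac18\|r_k+r_l\|^2,\qquad E^{\rm WMV}\ge\tfrac12\|w^\circ\|^2 .$$
Both bounds are tight within a factor $1/(1-\epsilon^2)$: take $u=(r_k-r_l)/2$ in (2), and $q_k=r_k-w^\circ$ in Lemma 3.2. The required limit is therefore the supremum of the scale-invariant ratio
$$\frac{\min_{k,l}\|r_k+r_l\|^2}{4\|w^\circ\|^2}$$
over nonzero nonnegative vectors.

**Lower bound.** Vectors with disjoint supports and squared norms $(2,\dots,2)$ give the ratio $K/2$. Squared norms $(1,3,\dots,3)$ give $(K+2)/3$.

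**Upper bound.** Scale so that $\min_{k,l}\|r_k+r_l\|^2=4$. Let $u_k=\max\{2-\|r_k\|^2,-1\}\in[-1,1]$. Then $\|r_k\|^2\ge2-u_k$, and $2\langle r_k,r_l\rangle\ge(u_k+u_l)^+$ for $k\ne l$. Writing $w^\circ=\sum_k\lambda_kr_k$, we get
$$\|w^\circ\|^2\ge Q(u):=\sum_k\lambda_k^2(2-u_k)+\sum_{k<l}\lambda_k\lambda_l(u_k+u_l)^+ .$$

Let $\tau$ be uniform on $[0,1]$, and put $U_k=\operatorname{sgn}(u_k)\mathbf 1\{|u_k|>\tau\}$. Then $\mathbb EU_k=u_k$ and $\mathbb E(U_k+U_l)^+=(u_k+u_l)^+$, so $Q(u)=\mathbb EQ(U)$. It thus suffices to bound $Q$ on $\{1,0,-1\}^K$.

Suppose $U$ has $m$ entries equal to $0$ and $m'$ entries equal to $-1$. Let $a,b,e$ be the total $\lambda$-weights of the entries equal to $1,0,-1$, respectively. Omitting terms for empty classes,
$$Q(U)\ge a^2+ab+\frac{2b^2}m+\frac{3e^2}{m'} .$$
If no entry equals $1$, this is at least $2/K$.

Otherwise $m+m'\le K-1$. Let $g=m/2$ if $m\ge4$, and $g=1+m/3$ if $m\le3$. We claim that the first three terms sum to at least $(a+b)^2/g$.

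- For $m=0$ this is an equality.
- For $m\ge4$ it holds coefficient by coefficient.
- For $1\le m\le3$, normalize $a+b=1$. The three terms then sum to $1-b+2b^2/m\ge1-m/8\ge1/g$.

By the Cauchy-Schwarz inequality, $Q(U)\ge1/(g+m'/3)$. Since $g+m'/3\le\max\{K/2,(K+2)/3\}$, in all cases $\|w^\circ\|^{-2}\le\max\{K/2,(K+2)/3\}$. ∎
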